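# Exact simulation of a hidden one-dimensional diffusion from unconditioned paths, with application to likelihood inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from noisy, integrated or stochastic volatility data calls for draws of a diffusion path conditional on all $n$ observations. We show that in one dimension such draws can be made exactly and independently by splicing unconditioned paths. The algorithm sees the diffusion only through an idealized simulator of continuous paths, and is given no coefficients, transition densities or mixing bounds. It is exact for every regular non-explosive diffusion and every positive observation density with a known bound over paths. For observations that localize the path we prove two cost bounds. If the data stay in a fixed compact set, the expected number of simulator calls is $O(n)$, whether or not the diffusion is ergodic. If the data come from the model, the diffusion is stationary and hypercontractive, and a moment condition holds, the number is at most $n^{1+\epsilon}$ with probability tending to one, for every $\epsilon>0$. In three dimensions, an algorithm that is exact for all smooth elliptic diffusions and all initial laws needs exponentially many calls, even for the Ornstein–Uhlenbeck process. As applications we obtain unbiased likelihood estimators with guaranteed variance, and exact posterior draws over a finite family of diffusions.

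## 1. Introduction

This paper gives an exact method for simulating a one-dimensional diffusion conditional on a long series of indirect observations. The observations may be noisy values of the process, noisy integrals of it, or returns whose volatility it drives. The conditional path is the missing data in the EM-algorithm and the Gibbs sampler for these models. Since no value of the process is observed, the problem does not separate into independent bridges, and plain rejection sampling has a cost that is exponential in the number $n$ of observations.

We start from the construction of Bladt and Sørensen [7], who join two independent paths at their first crossing. The result is a bridge conditioned on being hit by an auxiliary diffusion (see also the corrigendum [6]), and they remove the conditioning by Metropolis–Hastings. We apply the splice to paths that are already conditioned on two halves of the data, with a short overlap. This gives a path conditioned on all the data, again restricted to the event that an auxiliary path hits it. We then supply the missing paths through a second, rarely used branch of the same rejection sampler. That branch uses crossings too: with positive probability, four short paths form a configuration that every path visiting a given interval must hit. The acceptance probability can be brought close to one, so the construction can be applied recursively at little loss.

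Bladt and Sørensen [7, Section 4.2] treat indirect observations by Metropolis–Hastings updates of random subintervals, following Chib, Pitt and Shephard [10] and Baltazar-Larios and Sørensen [4]. Mider et al. [27] free the crossing method from discretization error, but it remains a Markov chain method. Independent exact bridges are produced by Beskos, Papaspiliopoulos and Roberts [5] and, in several dimensions, by Blanchet, Jin and Liu [8]. Both use the coefficients and bounds on them.

For hidden Markov models, perfect samplers were proposed by Andrieu et al. [1] and Whiteley and Lee [30]. The closest work to ours is by Lee, Doucet and Łatuszyński [24]. Their sampler only simulates the hidden process, and has cost $O(n^2)$ under regularity conditions. It is exact provided that the user supplies a valid minorization constant. The rejection samplers of Deligiannidis, Doucet and Rubenthaler [14] and Chan [9] use envelopes for explicit model densities. Among methods that are exact only in the limit, the chain studied by Karjalainen et al. [22] mixes at cost $O(n\log n)$, given transition densities and strong mixing. Dau and Chopin [12] replace transition densities by couplings, and Corenflos, Chopin and Särkkä [11] join particle approximations along a binary tree.

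Our method needs no quantitative information about the diffusion, and its exactness does not depend on tuning (Theorem 2.1). When the observations localize the path, its expected cost is linear in $n$ for data in a fixed compact set (Theorem 3.1). For data generated by a stationary hypercontractive model that satisfies a moment condition, the cost is at most $n^{1+\epsilon}$ with high probability (Theorem 3.2). This includes the integrated Ornstein–Uhlenbeck and CIR processes discussed in [7] and the Heston model without leverage. We know of no earlier exact sampler for these models with a polynomial cost guarantee that requires no prior bounds on the dynamics. The result is not a consequence of mixing alone, since in three dimensions the same task has exponential cost (Theorem 3.7).

We work in an idealized model of computation. The simulator returns continuous paths, crossings and observation densities are evaluated exactly, and cost is measured in simulator calls. We do not study discretization error and report no numerical experiments.

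Section 2 presents the algorithm and proves that it is exact. Section 3 bounds the cost for long series, and Section 4 checks the conditions in examples. Likelihood and Bayesian inference are treated in Section 5, and Section 6 sums up.

## 2. Conditional path simulation

### 2.1. The model and the simulator

Let
$$dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t$$
be a regular diffusion that never leaves the open interval $E$. The law $\nu$ of $X_0$ is arbitrary. A *piece* is a continuous function $w:[0,\Delta]\to E$, and $P_x$ is the law of a piece of $X$ started at $x$. The transition densities with respect to the speed measure $m$ are positive and continuous, also for the process killed on leaving a subinterval; see Itô and McKean [21, Section 4.11]. This has two consequences.

**(D1)** For every compact $K_1\subset E$ there are a compact $K_2\subset E$ and $\kappa>0$ such that, for $x,z\in K_1$,
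$$\kappa\,m(dz)\le P_x(w\text{ stays in }K_2,\ w(\Delta)\in dz)\le P_x(w(\Delta)\in dz)\le\kappa^{-1}m(dz).$$

**(D2)** A piece started at an interior point stays in any given neighbourhood of it with positive probability.

Apart from continuity of paths and the Feller property, these are all that we use. Thus an end-point may be added to $E$ if they remain true.

Let $w_i$ be the piece of $X$ on $[(i-1)\Delta,i\Delta]$, which we call step $i$. Given $X$, the observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $g(y\mid w_i)$ with respect to a probability measure $\varphi$. We assume that $0<g(y\mid w)\le h(y)$ with $g$ and $h$ known. For data $y_1,\dots,y_n$ put
$$G_i(w)=\frac{g(y_i\mid w)}{h(y_i)},\qquad Z=\mathbb E\prod_{i=1}^nG_i(w_i).$$
The likelihood is $Z\prod_ih(y_i)$. The target law $\Pi$ has density $Z^{-1}\prod_iG_i(w_i)$ with respect to the law of $X$.

A *call* to the simulator returns an independent draw from $\nu$, or from $P_x$ for an $x$ of our choice. There is no other access to the diffusion. A *$p$-coin* is an experiment that succeeds with probability $p$, which need not be known.

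### 2.2. Two ways of splicing

Two paths *meet* if they agree at some time. To *exchange* them is to swap their parts after the first meeting; paths that do not meet are left alone. By the strong Markov property, the exchange preserves the joint law of two independent copies of $X$ with arbitrary starting points. This is the argument of Karlin and McGregor [23].

Fix an interval $K=[x_-,x_+]$ and points $z_-<x_-$ and $z_+>x_+$ in $E$. Let $V^1,V^3$ be pieces from $z_+$ and $V^2,V^4$ pieces from $z_-$, all independent. Define
$$\Gamma=\{V^1>x_+\text{ throughout},\ V^2<x_-\text{ throughout},\ V^3\text{ meets }V^4\},\qquad \rho=P(\Gamma)/4.$$
If $x_-$ is an end-point of $E$, take $z_-=x_-$ and omit the requirement on $V^2$, and similarly for $x_+$. By (D1), $V^3$ ends below $V^4$ with positive probability. Together with (D2) this gives $\rho>0$. Four calls yield a $\rho$-coin.

On $\Gamma$, *every piece that visits $K$ meets one of $V^1,\dots,V^4$.* Indeed, it meets $V^1$ if it starts above $z_+$, and $V^2$ if it starts below $z_-$. Otherwise it starts between $V^4$ and $V^3$, and meets one of them no later than they meet each other.

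Let $\varepsilon_K(y)\le1$ be a known upper bound for $g(y\mid w)/h(y)$ over pieces that do not visit $K$, and write $\varepsilon_i=\varepsilon_K(y_i)$. The value 1 is always allowed. We add to $E$ a state $*$, which stands for a position that has not yet been determined. It is related to the artificial atom in [24]. Step $i$ can now be of three kinds.

- An *ordinary* step from $x\in E$ is a piece $w\sim P_x$. It has weight $G_i(w)$ and ends at $w(\Delta)$.
- A *sleeping* step goes from $*$ to $*$ and has weight $\varepsilon_i$.
- A *waking* step from $*$ consists of a uniform index $J\in\{1,2,3,4\}$ and a piece $w'$ distributed as $V^J$. It has weight 1 and ends at $w'(\Delta)$. We write $\beta$ for the law of this end-point.

A *history* is a sequence of such steps, each starting where the previous one ends. For a set $I$ of consecutive steps, multiplying the laws and weights gives a finite measure $Q_I(x,d\omega)$ on histories from $x\in E\cup\{*\}$. From $x\in E$ all steps are ordinary. From $*$, the measure is a sum over the position of the waking step, including the case where there is none.

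**Linking.** Let $\omega,\omega'$ be histories on $I$. Suppose that their $i$th steps are ordinary pieces $w,w'$ that meet, and let $\tilde w,\tilde w'$ be the exchanged pieces. Put
$$\ell_i=\min\left\{1,\frac{G_i(\tilde w)G_i(\tilde w')}{G_i(w)G_i(w')}\right\}.$$
In all other cases put $\ell_i=0$. To *link* the histories, toss $\ell_i$-coins in order of time. At the first success, swap everything after the first meeting within that step. The attempt fails with probability
$$q(\omega,\omega')=\prod_{i\in I}(1-\ell_i).$$

**Filling in.** This operation turns a history from $*$ into a history from a given state $x$, or fails. If $x=*$, keep the history if a $\rho$-coin succeeds. If $x\in E$, start at $x$ and go through the steps as follows.

1. Replace a sleeping step $i$ by a piece $w$ simulated from the current position. Fail if $w$ visits $K$. Otherwise continue with probability $G_i(w)/\varepsilon_i$.
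2. At a waking step $i$ with contents $(J,w')$, simulate a piece from the current position and exchange it with $w'$. Call the piece that now starts at the current position $w$, and the other one $V^J$. Simulate the remaining three $V^l$. Fail unless $\Gamma$ holds, $w$ visits $K$, and $J$ is the smallest $l$ for which $V^l$ meets $w$. Otherwise, with probability $G_i(w)$, replace the waking step by $w$ and succeed. Since $w$ ends at $w'(\Delta)$, later steps are kept.
3. If there is no waking step, finish by requiring a $\rho$-coin to succeed.

### 2.3. Exact simulation

Divide the steps into consecutive *windows* $I_1,\dots,I_L$ of lengths $k_1,\dots,k_L$, and declare each window *active* or *idle*. For an active window let
$$R_c=Z_c^{-1}\int\nu(dx)\,Q_{I_c}(x,\cdot),$$
where $Z_c$ makes this a probability measure. It is sampled by plain rejection, with $t_c=(k_c+1)/Z_c$ calls on average. For an idle window, $R_c$ is the point mass at the history that sleeps throughout, and $t_c=0$. We also put $R_0=\nu$ and $t_0=1$, regarding a point as a history of length zero.

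For $0<c<L$ choose $\lambda_c\ge1$ and put $\gamma_c=1/(\rho\lambda_c)$. Let $\gamma_0=0$ and $\lambda_L=0$. A *tuning* is a choice of $K$, $z_\pm$, the windows, their status and the $\lambda_c$. It may depend on the data.

For a *block* $[a,b]$, $0\le a<b\le L$, let $Q=Q_{I_{a+1}\cup\dots\cup I_b}$. Define a finite measure on quadruples $(U,s,\omega,e)$, with $s\in\{0,1\}$, by
$$\mu_{a,b}=R_a(dU)\,\big\{1_{s=0}\,Q(U^{\rm end},d\omega)+\gamma_a1_{s=1}\,Q(*,d\omega)\big\}\,\big\{\delta_0(de)+\lambda_b\,q(\omega,e)R_b(de)\big\}.\tag{2.1}$$
Here $U^{\rm end}$ is the final state of $U$. The mark $e$ is either 0 or a history on $I_b$, and $q$ is computed on $I_b$. Let $M_{a,b}>0$ be the total mass. The terms with $s=1$ or $e\ne0$ will supply the paths that linking misses. They are absent for the full block, so $\mu_{0,L}=Z\,\Pi$.

We sample from $\mu_{a,b}/M_{a,b}$ by repeating one of the following trials until it is accepted.

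**Trial for a leaf, $b=a+1$.**

1. Draw $U\sim R_a$ and $U'\sim R_b$.
2. Choose $s$ by a fair coin. If $s=0$, require a $\rho$-coin to succeed and put $x=U^{\rm end}$. If $s=1$, continue with the known probability $\rho\gamma_a$ and put $x=*$.
3. Choose $j$ uniformly in $\{1,\dots,k_b+1\}$. If $x\in E$, require $j=1$ and simulate ordinary steps $\omega$ from $x$. If $x=*$, let $\omega$ wake at its $j$th step, or not at all if $j=k_b+1$. Continue with probability equal to the product of the weights of $\omega$.
4. With probability $1/(1+\lambda_b)$, accept with $e=0$. Otherwise put $e=U'$ and accept with probability $q(\omega,e)$.

**Trial for a longer block.** The *level* of a positive integer is the number of times 2 divides it. Cut the block at the integer $c\in(a,b)$ of highest level. Draw $(U,s,\omega,e)$ for $[a,c]$ and $(U',s',\omega',e')$ for $[c,b]$, recursively and independently.

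1. If $e=0$ and $s'=0$, try to link $\omega$ with $U'$ on $I_c$. On success, $\omega$ has become a history $\tilde\omega$ that ends where $\omega'$ starts. Accept $(U,s,\tilde\omega\omega',e')$.
2. If $e\ne0$ and $s'=1$, try to fill in $\omega'$ from $\omega^{\rm end}$, obtaining $\omega''$. Accept $(U,s,\omega\omega'',e')$ if $e'=0$. If $e'\neq0$, accept it with probability $q(\omega'',e')/q(\omega',e')$.
3. Reject in all other cases.

The ratio in case 2 is at most one, because filling in leaves ordinary steps unchanged.

Starting from $[0,L]$, the cuts generate a binary tree. A cut $c$ of level $v$ has the halves $[c-2^v,c]$ and $[c,\min(c+2^v,L)]$, and levels decrease strictly along a branch. Let $\mathcal S_b$ be the set of halves that are left aside on the way down to the leaf $[b-1,b]$. Together with the leaf they partition $[0,L]$, and there are at most $1+\log_2L$ of them.

It is convenient to charge all work to the leaves. The *cost* $T$ consists of the calls used for drawing from the $R_c$, plus $2k_b+12$ for each trial at the leaf $[b-1,b]$. Of this charge, $k_b+4$ covers the trial itself. Another $k_b+4$ covers any later filling in of its steps, since a step is filled in at most once. The last 4 pays for a $\rho$-coin in a trial for a longer block. Such trials are no more numerous than outputs from leaves, because each consumes two outputs and produces at most one. Hence the cost incurred is at all times an upper bound for the number of calls. We write $\bar T$ for the expected cost given the data.

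**Theorem 2.1.** *In the model of Section 2.1, for all data and every tuning, the algorithm terminates almost surely and its output has law $\Pi$. Given the data, $T$ is independent of the output, and*
$$\bar T=\frac2\rho\sum_{b=1}^L(k_b+1)(1+\lambda_b)(t_{b-1}+t_b+2k_b+12)\,W_b,\qquad W_b=\frac1Z\prod_{B\in\mathcal S_b}M_B.\tag{2.2}$$

The proof rests on one lemma for each kind of splice. By the image of a measure under an operation that may fail, we mean the measure of the successful outcomes.

**Lemma 2.2.** *The image of $Q_I(x,d\omega)Q_I(x',d\omega')$ under linking is $\{1-q(\omega,\omega')\}Q_I(x,d\omega)Q_I(x',d\omega')$.*

*Proof.* Fix $i$ and the two histories before step $i$, with both ending in $E$. Consider the measure of the remaining steps, restricted to a first success at $i$. With respect to two independent diffusions it has density
$$\prod_{j<i}(1-\ell_j)\cdot1_{\{w_i\text{ meets }w_i'\}}\min\{G_i(w_i)G_i(w_i'),\,G_i(\tilde w_i)G_i(\tilde w_i')\}\prod_{j>i}G_j(w_j)G_j(w_j').$$
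The exchange preserves both this density and the reference measure. Summing over $i$ gives the result. ∎

**Lemma 2.3.** *The image of $Q_I(*,\cdot)$ under filling in from $x$ is $\rho\,Q_I(x,\cdot)$. Moreover, for $x\in E$,*
$$P_x(w\text{ visits }K,\ w(\Delta)\in\cdot)\le\rho^{-1}\beta(\cdot).\tag{2.3}$$

*Proof.* The case $x=*$ is immediate. Consider a waking step that is filled in from $x'\in E$. For each value of $J$, the pieces $w,V^1,\dots,V^4$ are independent after the exchange, and $w\sim P_{x'}$. If $\Gamma$ holds and $w$ visits $K$, exactly one value of $J$ passes the test. Before the $G_i(w)$-coin is tossed, the image is therefore $\rho\,1_{\{w\text{ visits }K\}}P_{x'}(dw)$. The end-point is that of the waking step, which proves (2.3).

Thus a waking step becomes $\rho\,G_i(w)1_{\{w\text{ visits }K\}}P_{x'}(dw)$. A sleeping step becomes $G_i(w)1_{\{w\text{ avoids }K\}}P_{x'}(dw)$. The histories that wake at step $i$ are consequently mapped to $\rho\,Q_I(x,\cdot)$, restricted to a first visit to $K$ in step $i$. Those that never wake give the part with no visit, and there the factor $\rho$ comes from the final coin. ∎

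*Proof of Theorem 2.1.* Multiplying the probabilities in a leaf trial shows that its accepted outcomes have measure
$$\frac{\rho\,\mu_{a,b}}{2(k_b+1)(1+\lambda_b)}.\tag{2.4}$$

For a longer block, apply the trial to $\mu_{a,c}\otimes\mu_{c,b}$. Put $\bar q(\omega)=\int q(\omega,U')R_c(dU')$, computed on $I_c$. In case 1, the continuation $\omega'$ starts at the end of $\tilde\omega$. We apply Lemma 2.2 and integrate out the discarded history. The image is $(1-\bar q)\mu_{a,b}$. This also holds if $I_c$ is idle, when both sides vanish.

In case 2, integrating out $e$ and $U'$ gives the factors $\lambda_c\bar q$ and $\gamma_c$. The last acceptance step replaces $q(\omega',e')$ by $q(\omega'',e')$ in (2.1). By Lemma 2.3 the image is $\lambda_c\gamma_c\rho\,\bar q\,\mu_{a,b}=\bar q\,\mu_{a,b}$.

The two images add up to $\mu_{a,b}$. By induction each block is sampled exactly, and the acceptance probability for a longer block is
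$$p_{a,b}=\frac{M_{a,b}}{M_{a,c}M_{c,b}}>0.\tag{2.5}$$

An attempt to draw from $R_c$ has a fixed cost. Every other trial costs a constant plus the costs of a fixed list of subroutines, and by induction those costs are independent of the subroutines' outputs. The cost of a trial is thus independent of its result. The number of trials is independent of the accepted value, so the same is true of the total cost.

The expected number of draws requested from a leaf is the product of $1/p_B$ over its ancestors $B$. By (2.5) this telescopes to $M_{b-1,b}W_b$. Dividing by the total mass of (2.4) and multiplying by the mean cost of a leaf trial gives (2.2). ∎

## 3. Long series of observations

We say that the observations *localize the path* if there are known sets $\mathcal Y_1\subset\mathcal Y_2\subset\cdots$, whose union has full $\varphi$-measure, with two properties for each $l$:

- for each compact $K_1\subset E$, the ratio $g(y\mid w)/h(y)$ is bounded away from zero over $y\in\mathcal Y_l$ and pieces that stay in $K_1$;
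- $\sup_{y\in\mathcal Y_l}\varepsilon_K(y)\to0$ as the compact interval $K$ increases to $E$.

In the examples, the $\mathcal Y_l$ are compact sets that exhaust the observation space. The first result requires neither ergodicity nor that the data come from the model.

**Theorem 3.1.** *Suppose that the observations localize the path. For every diffusion as in Section 2.1 and every $l$, there are a tuning and a constant $C$ such that*
$$\bar T\le Cn\qquad\text{for all }n\text{ and all }y_1,\dots,y_n\in\mathcal Y_l.$$

Data generated by the model will usually leave every $\mathcal Y_l$ eventually. The second result covers that situation. A diffusion with invariant probability law $\nu$ and transition operators $\mathcal P_t$ is *hypercontractive* if $\|\mathcal P_{t_*}f\|_{L^4(\nu)}\le\|f\|_{L^2(\nu)}$ for some $t_*$ and all $f$. By Gross [19], a logarithmic Sobolev inequality implies this.

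**Theorem 3.2.** *Suppose that the observations localize the path, that $X$ is stationary and hypercontractive, and that $h(Y_1)$ has moments of all orders. Let the data be generated by the model. For every $\epsilon>0$ there are a tuning and a constant $C$ such that*
$$P(\bar T>n^{1+\epsilon})+P(T>n^{1+\epsilon})\le Cn^{-\epsilon/2}\qquad\text{for all }n.$$

Section 3.3 shows that the tunings need not be known.

Both proofs require a lower bound on the chance of a link. A *posterior path* with initial law $\nu'$ on $E$ is a history with law proportional to $\int\nu'(dx)Q_I(x,\cdot)$. For two such paths, call a common step $i$ *good* if $y_i\in\mathcal Y_l$ and both pieces start and end in a given compact set $K_1$.

**Lemma 3.3.** *If the observations localize the path, there is $\kappa_*\in(0,1)$, depending only on the model, $l$ and $K_1$, with the following property. Two independent posterior paths fail to link on a set of common steps with probability at most $\mathbb E(1-\kappa_*)^N$, where $N$ is the number of good steps in the set.*

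*Proof.* Given the values of both paths at the times $i\Delta$, the pairs of pieces are independent. It suffices to bound the conditional mean of $\ell_i$ from below at a good step with starting points $x,x'$.

Take $K_2$ and $\kappa$ from (D1). Let $\underline G>0$ be a lower bound for $G_i$ on pieces in $K_2$. Under $P_x\otimes P_{x'}$, consider the law of the end-points $(z,z')$, restricted to the event that the pieces meet and stay in $K_2$. By the exchange, this measure is symmetric in $(z,z')$. Meeting is automatic where $(x-x')(z-z')\le0$. The measure is therefore at least $\kappa^2m\otimes m$ on all of $K_1^2$.

On the same event, $G_i(w)G_i(w')\ell_i\ge\underline G^2$. The law of the end-points weighted by $G_i(w)G_i(w')$ is at most $\kappa^{-2}m\otimes m$ on $K_1^2$. Hence the conditional mean of $\ell_i$ is at least $\kappa^4\underline G^2$. ∎

### 3.1. Data in a fixed set

In this subsection all $y_i$ lie in $\mathcal Y_l$. Write $Q_i(x,dz)$ for the kernel on $E$ that gives the weighted law of the end-point of an ordinary step. By (D1) and localization, for each compact $K_1$ there is $c(K_1)>0$ with
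$$c(K_1)\,m(dz)\le Q_i(x,dz)\le c(K_1)^{-1}m(dz),\qquad x,z\in K_1.\tag{3.1}$$
This is a local Doeblin condition in the sense of Douc et al. [15]. Crossing gives a second property:
$$\sup_i\sup_{x\in E}Q_i(x,E\setminus K_1)\to0\quad\text{as }K_1\uparrow E,\tag{3.2}$$
uniformly in the data. Indeed, (2.3) shows that $Q_i(x,A)\le\beta(A)/\rho+\sup_{\mathcal Y_l}\varepsilon_K$ for any $K$. Choose first $K$ and then $K_1$ large.

Fix a compact $K_0$ with $\nu(K_0)>0$ and $m(K_0)>0$. Put $c_0=c(K_0)m(K_0)\le1$, so that $Q_i(x,K_0)\ge c_0$ for $x\in K_0$. From now on, let $K$ be so large that $\varepsilon_i\le c_0/2$. By (D1), $\beta(K_0)>0$. Constants $C$ may depend on the model, $l$ and $K$, but not on the data or on the number of steps.

**Lemma 3.4.** *Number any run of consecutive steps $1,\dots,t$, and let $\nu'\in\{\nu,\beta\}$. Put $F_i=\nu'Q_1\cdots Q_i$, $f_i=Q_{i+1}\cdots Q_t1$ and $u_i=\inf_{K_0}f_i$. Then*
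$$u_{i-1}\ge c_0u_i,\qquad \sup f_i\le Cu_i,\qquad F_i(E)\le CF_i(K_0).\tag{3.3}$$
*Moreover, there is $\xi\in(0,1/2]$ such that two independent posterior paths with initial laws in $\{\nu,\beta\}$ fail to link on $r$ consecutive common steps with probability at most $Ce^{-\xi r}$.*

*Proof.* We work more generally with arbitrary kernels $\Lambda_i$ satisfying $Q_i\le\Lambda_i\le2Q_i$ in place of the $Q_i$. Clearly $u_{i-1}\ge c_0u_i$ and $F_{i+1}(K_0)\ge c_0F_i(K_0)$. By (3.2), choose a compact $K_*\supset K_0$ such that $\Lambda_i(x,E\setminus K_*)\le c_0^2/8$ for all $x$.

By (3.1), $F_i(K_*)\le CF_{i+1}(K_0)$. It follows that
$$\frac{F_i(E)}{F_{i+1}(K_0)}\le C+\frac18\,\frac{F_{i-1}(E)}{F_i(K_0)},\qquad \frac{F_0(E)}{F_1(K_0)}\le\frac1{c_0\nu'(K_0)}.$$
Hence $F_{i-1}(E)\le CF_i(K_0)$ for $i\ge1$. This gives the third claim in (3.3).

Next write $f_i=\Lambda_{i+1}\Lambda_{i+2}f_{i+2}$, and separate the part where both steps end in $K_*$. Using both sides of (3.1),
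$$\sup f_i\le C\int_{K_*}f_{i+2}\,dm+\frac{c_0^2}2\sup f_{i+2}\le C'u_i+\frac{c_0^2}2\sup f_{i+2}.$$
Thus $\sup f_i/u_i\le C'+\frac12\sup f_{i+2}/u_{i+2}$. The ratio is at most $2/c_0$ for $i=t-1,t$, so it is bounded.

Under the normalized path measure, the state at time $i\ge1$ lies outside $K_1$ with probability at most
$$\frac{F_{i-1}(E)\,\sup f_i}{F_i(K_0)\,u_i}\,\sup_x\Lambda_i(x,E\setminus K_1).$$
By (3.2), we can fix $K_1$ so that this is at most $0.01$ for every admissible sequence $(\Lambda_i)$.

Now start from the kernels $Q_i$, and multiply those of the $r$ given steps, one at a time, by $1+1_{\{z\notin K_1\}}$. Each change multiplies the total mass by at most $1.01$. So if $B$ of these steps of a posterior path end outside $K_1$, then $\mathbb E2^B\le1.01^r$. For two independent paths,
$$P(B+B'\ge r/4)\le1.01^{2r}2^{-r/4}\le0.9^r.$$
On the complementary event at least $r/2-1$ steps are good, and Lemma 3.3 completes the proof. ∎

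*Proof of Theorem 3.1.* Make all windows active. If $c$ has level $v$, take
$$k_c=\lceil\sqrt{1+v}\,\rceil,\qquad\lambda_c=(1+v)^2.$$
The last window is truncated at $n$ and has $\lambda_L=0$.

Let $M^\circ_{a,b}$ be the mass of $\{s=0,e=0\}$ in (2.1). Conditionally on this event, $U\omega$ is a posterior path with initial law $\nu$. Number the steps of $\omega$ by $1,\dots,N$. By (3.3),
$$M^\circ_{a,b}\ge u_0/C\ge c_0^N/C.\tag{3.4}$$
The part of $Q(*,\cdot)$ that wakes at step $j$ has mass at most
$$(c_0/2)^{j-1}\sup f_j\le C2^{-j}u_0\le C'2^{-j}M^\circ_{a,b}.$$
The same bound holds with $j=N+1$ for the part that never wakes. After waking at $j$, the history is a posterior path with initial law $\beta$, and it has at least $k_b-j$ ordinary steps in $I_b$. Lemma 3.4 now gives
$$\frac{M_{a,b}}{M^\circ_{a,b}}\le1+C\lambda_be^{-\xi k_b}+C\gamma_a\sum_{j\ge1}2^{-j}\big(1+\lambda_be^{-\xi(k_b-j)}\big)\le1+C'\gamma_a+C'\lambda_be^{-\xi k_b}.\tag{3.5}$$
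Here we used $\gamma_a\le1/\rho$ and $e^\xi<2$.

Consider a cut $c$ of level $v$ in $[a,b]$. Each of $a,c,b$ has level at least $v$ or equals $0$ or $L$. For both halves, (3.5) is therefore at most $1+C(1+v)^{-2}$. A trial is accepted if both halves have zero marks and the link succeeds. Hence
$$p_{a,b}\ge1-C(1+v)^{-2}.$$

For small $v$ we need a second bound. Let $F$ and $f$ be the forward measure and the backward function at the end of $I_c$, for the steps in windows $a$ to $b$. By (2.5), (3.5) and (3.3),
$$p_{a,b}\ge\frac{M^\circ_{a,b}}{CM^\circ_{a,c}M^\circ_{c,b}}\ge\frac{\int f\,dF}{CF(E)\sup f}\ge\frac1{C'}.$$

The levels along a branch are distinct, so the product of the $1/p_B$ along any branch is bounded. That is, $M_{b-1,b}W_b\le C$. By (3.4), $W_b\le Cc_0^{-k_b}$. Also $Z_c\ge\nu(K_0)c_0^{k_c}$. One of $b-1$ and $b$ has level zero, and at most $2^{-v}L$ windows have level $v$. So (2.2) yields
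$$\bar T\le CL\sum_{v\ge0}2^{-v}(1+v)^2C^{\sqrt{1+v}}\le C'n.\qquad∎$$

### 3.2. Data generated by the model

Expectations and norms now refer to the stationary model for $(X,Y)$. Hypercontractivity enters through a standard product inequality; compare Guerra, Rosen and Simon [20].

**Lemma 3.5.** *Let $\Phi_1,\dots,\Phi_r\ge0$ depend on the observations in successive time intervals that are separated by gaps of length at least $t_*$. Then $\mathbb E\prod_j\Phi_j\le\prod_j\|\Phi_j\|_4$.*

*Proof.* Let $\psi_j(x)$ be the conditional mean of $\Phi_j\cdots\Phi_r$, given that the $j$th interval starts in state $x$, and let $\psi_{r+1}=1$. If $t\ge t_*$ is the following gap, the inequalities of Jensen and Hölder give
$$\|\psi_j\|_2\le\|\Phi_j\|_4\|\mathcal P_t\psi_{j+1}\|_4\le\|\Phi_j\|_4\|\psi_{j+1}\|_2.$$
Iterating gives the result. ∎

*Proof of Theorem 3.2.* Let all windows but the last have length $k\ge t_*/\Delta$, with the last no longer. Use one value $\lambda$ at all cuts, and put $\gamma=1/(\rho\lambda)$. Make a window active if all its observations lie in $\mathcal Y_l$, and idle otherwise. Active windows have $Z_c\ge\nu(K_0)c_0^k$, so (2.2) gives
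$$\bar T\le C\sum_bW_b.\tag{3.6}$$
Choose $\theta\in[1/2,1)$ and $\eta\in(0,1/2]$ such that
$$1+\log_2(1+4\eta)-\theta(1+\epsilon)\le-\epsilon/2,\tag{3.7}$$
and put $u=12\theta/(1-\theta)$. We shall choose $K,\lambda,k,l$, in this order, so that $\mathbb EW_b^\theta\le Cn^{\log_2(1+4\eta)}$. The idea is to compare the numerator of $W_b$ with a probability density for the data.

*Step 1: decomposition of a block.* For $B=[a,b]$, number the steps in $I_{a+1}\cup\dots\cup I_b$ by $1,\dots,N$, and let $H_B$ be the product of their $h(y_i)$. Let $\pi_0$ be the conditional density of their observations given those in $I_a$, with no conditioning if $a=0$. Let $\pi_j$ be the density of the observations after step $j$ when the state at that time has law $\beta$, with $\pi_N=\pi_{N+1}=1$. Each $\pi_j$ is a probability density with respect to $\varphi^{\otimes N}$. Put
$$V_j=h(y_j)\prod_{i<j}h(y_i)\varepsilon_K(y_i),$$
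omitting the first factor when $j=N+1$. Let $\chi_c$ be the indicator that $I_c$ is idle, with $\chi_0=0$. Then (2.1) gives
$$H_BM_B=(1-\chi_a)\,\pi_0(1+\lambda_bq_0)+(\gamma_a+\chi_a)\sum_{j=1}^{N+1}V_j\pi_j(1+\lambda_bq_j).$$
Here $q_j\le1$ is the mean of $\int q(\omega,e)R_b(de)$ under the normalized part of $Q(*,\cdot)$ that wakes at $j$. For $q_0$ the mean is taken under the conditional law of $X$ given the data in windows $a$ to $b$.

Define $D_B=(1-\eta)\pi_0+\eta\sum_{j\ge1}2^{-j}\pi_j$ and $A_B=H_BM_B/D_B$. Then
$$A_B\le\frac{1+\lambda_bq_0}{1-\eta}+\frac{\gamma+\chi_a}{\eta}\sum_{j\ge1}2^jV_j(1+\lambda_bq_j).\tag{3.8}$$

*Step 2: choice of $K$ and $\lambda$.* Split the factors of $V_j$ into $d=1+\lceil t_*/\Delta\rceil$ residue classes. Hölder's inequality and Lemma 3.5 give, with $r=12du$,
$$\|V_j\|_{3u}\le\max\{1,\|h(Y_1)\|_r\}\,\|h(Y_1)\varepsilon_K(Y_1)\|_r^{j-1}.$$
By dominated convergence, the last norm is at most $1/4$ for large $K$. Fix such a $K$. Then $\|V_j\|_{3u}\le C_14^{-j}$, and $\rho$ is determined. Choose $\lambda$ so that $\gamma C_1\le\eta^2$.

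*Step 3: links are likely.* Let $q^\circ$ be the value of $\int q(X,e)R_b(de)$ when a window $I_b$ of length $k$ is treated as active, and put $\delta_k=\mathbb Eq^\circ$. Given the data in $I_b$, the paths $X$ and $e$ on this window are independent posterior paths. Unconditionally, each is stationary. The expected proportion of steps that are not good, relative to sets $K_1$ and $\mathcal Y_{l'}$, is thus at most
$$\eta'=4\nu(E\setminus K_1)+P(Y_1\notin\mathcal Y_{l'}).$$
Markov's inequality and Lemma 3.3 give $\delta_k\le2\eta'+(1-\kappa_*)^{k/2}$. Since $\eta'$ can be made arbitrarily small, $\delta_k\to0$.

Suppose that $a+2\le b<L$ and $0\le j\le k$, so that $I_b$ comes after step $j$. Then $q_j\le\chi_b+q_j^\circ$, where $q_j^\circ$ is defined as $q_j$ but with $I_b$ treated as active. Clearly $\mathbb Eq^\circ_0=\delta_k$.

For $j\ge1$, note that $\beta$ and $\nu$ are both equivalent to $m$, by (D1). Let $\psi$ be $d\beta/d\nu$, evaluated at the state after step $j$. Under the model tilted by $\psi$, the variable $q_j^\circ$ is the conditional mean of $q^\circ$ given the observations in the block after step $j$. Hence $\mathbb E\psi q_j^\circ=\mathbb E\psi q^\circ$. For all $s,t>0$,
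$$\mathbb Eq_j^\circ\le P(\psi<s)+s^{-1}\mathbb E\psi q^\circ\le P(\psi<s)+s^{-1}\{t\delta_k+\mathbb E(\psi;\psi>t)\}.$$
Take $s$ small, then $t$ large, and then $k$ large. This shows that $\mathbb Eq_j^\circ\to0$ as $k\to\infty$, uniformly in these $j$ and $B$. As $q_j^\circ\le1$, the same holds for $\|q_j^\circ\|_{3u}$.

*Step 4: choice of $k$ and $l$.* For fixed $k$ we have $\mathbb E\chi_c\le kP(Y_1\notin\mathcal Y_l)$, which tends to zero as $l\to\infty$. Apply Hölder's inequality to the terms of (3.8), using $q_j\le1$ for $j>k$. For $a+2\le b<L$ this gives
$$\|A_B\|_u\le\frac{1+\lambda\delta}{1-\eta}+\frac{C_1(\gamma+\|\chi_a\|_{3u})}\eta\,(1+\lambda\delta+\lambda2^{-k}),\qquad\delta=\max_{0\le j\le k}\|q_j\|_{3u}.$$
For $b=L$, the terms containing $\lambda$ are absent. We can therefore fix $k$ and then $l$ so that $\|A_B\|_u\le1+4\eta$ whenever $b\ge a+2$ or $b=L$. At most one block in each $\mathcal S_b$ is of neither kind, and for that block (3.8) gives $\|A_B\|_u\le C$.

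*Step 5: the product.* Let $\pi=Z\prod_ih(y_i)$ be the density of all the data. Then
$$W_b=\Big(H_{[b-1,b]}\prod_{B\in\mathcal S_b}A_B\Big)\,\frac{\prod_{B\in\mathcal S_b}D_B}{\pi}.$$
Integrating the $D_B$ from right to left shows that the last fraction has mean at most one.

Order the leaf and the blocks in $\mathcal S_b$ in time, and split them into three residue classes. The factors within a class depend on sets of observations separated by at least one full window. By Hölder's inequality and Lemma 3.5,
$$\mathbb EW_b^\theta\le\Big\|H_{[b-1,b]}\prod_BA_B\Big\|_{\theta/(1-\theta)}^\theta\le\Big(\|H_{[b-1,b]}\|_u\prod_B\|A_B\|_u\Big)^\theta\le C(1+4\eta)^{\log_2n}.$$
Finally, Jensen's inequality, (3.6) and the subadditivity of $x^\theta$ give
$$\mathbb ET^\theta\le\mathbb E\bar T^\theta\le Cn^{1+\log_2(1+4\eta)}.$$
The theorem follows from Markov's inequality and (3.7). ∎

### 3.3. Removing the tuning

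By Theorem 2.1, the sampler is interruptible in the sense of Fill [16]. Different tunings can therefore be run against each other, as in Levin's universal search [25].

**Corollary 3.6.** *Suppose that the observations localize the path. There is a single algorithm, not depending on $\alpha$, $\sigma$ or $\nu$, that is exact for every diffusion in Section 2.1. For every $l$, its expected cost is $O(n)$ uniformly over data in $\mathcal Y_l$. Under the conditions of Theorem 3.2, its cost is at most $n^{1+\epsilon}$ with probability tending to one, for every $\epsilon>0$.*

*Proof.* Restrict $K$ to a fixed sequence that exhausts $E$, with fixed $z_\pm$ for each member, and restrict $\lambda$ to the integers. The tunings in the two proofs then form a countable list. Run them independently. In round $t$, advance the $i$th by one unit of cost if $2^i$ divides $t$, and return the first output obtained.

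The winner is determined by the costs $T_1,T_2,\dots$, which are independent of the outputs. Its output therefore has law $\Pi$. The total cost is at most $2^iT_i$ for every $i$. ∎

### 3.4. Three dimensions

Consider the diffusions in $\mathbb R^3$ with a smooth drift and a smooth positive scalar diffusion coefficient that equal $-x$ and $1$ outside a compact set. The initial law is arbitrary. Let $Y_i$ be $X_{i\Delta}$ plus standard normal noise, so that remote states again have small likelihood. In the corresponding one-dimensional problem, Corollary 3.6 gives linear cost for bounded data. Put
$$\zeta=\{1+(1-e^{-2\Delta})/2\}^{-3/2}<1.$$

**Theorem 3.7.** *Suppose that an algorithm has access to the diffusion only through the simulator, and that it terminates almost surely with an exact draw for every model in this class. Run it on the stationary Ornstein–Uhlenbeck process $dX=-X\,dt+dW$, with any distinct data points $y_1,\dots,y_n$. Then the probability that it makes at most $t$ calls is at most $(t+4)\zeta^{n/2}$.*

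*Proof.* Take $G_i(w)=\exp(-|y_i-w(\Delta)|^2/2)$. For the Ornstein–Uhlenbeck process, a Gaussian integral gives $\int G_i\,dP_x\le\zeta$ for all $x$. Hence $Z\le\zeta^n$.

Choose a smooth embedded arc $f:[0,n\Delta]\to\mathbb R^3$ with $f(i\Delta)=y_i$. The algorithm uses finitely many starting points and draws from $\nu$. By Fubini's theorem, almost every translate of the arc almost surely contains none of them. Replace $f$ by such a translate, close enough that the product of the $G_i$ along $f$ exceeds $3/4$.

Smooth arcs are polar for three-dimensional Brownian motion, and hence, by Girsanov's theorem, for the Ornstein–Uhlenbeck process. The compact set of all points seen by the algorithm therefore almost surely misses the arc. Given $\delta>0$, choose a closed neighbourhood $N$ of the arc so small that this set meets $N$ with probability at most $\delta$. Make $N$ also so small that a stationary path meets it before time $n\Delta$ with probability at most $\zeta^n$.

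Change the coefficients inside $N$ so that the drift at $f(s)$ is $f'(s)$, and the diffusion coefficient near the arc is a constant $\sigma_0>0$. As $\sigma_0\to0$, the new process started at $f(0)$ converges uniformly to $f$ in probability, by Gronwall's inequality. For small $\sigma_0$, its mean of $\prod_iG_i$ is at least $1/2$.

Give the new process the initial law $(1-\eta)\nu+\eta\delta_{f(0)}$, where $\eta=\zeta^{n/2}$. Its conditional probability of $X_0\ne f(0)$ is at most $2\zeta^n/(\eta/2)=4\eta$. In the original model that probability is one.

Couple the two runs so that they agree until $N$ is reached or the new initial law returns $f(0)$. The probability that the original run makes at most $t$ calls and the runs disagree is at most $\delta+t\eta$. The probability of at most $t$ calls is therefore at most $4\eta+\delta+t\eta$. Let $\delta\to0$. ∎

## 4. Examples

### 4.1. Diffusions and integrated diffusions with measurement error

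Let $Y_i=A(w_i)+\tau\xi_i$, where the $\xi_i$ are independent standard normal variables, and $A(w)$ is $w(\Delta)$ or $\int_0^\Delta w(t)\,dt$. Take $\varphi$ to be the Cauchy law. Then
$$G_i(w)=\exp\{-(y_i-A(w))^2/(2\tau^2)\},$$
and $h(y)$ is a constant times $1+y^2$.

A piece that avoids $K$ lies on one side of it. When $E=\mathbb R$, the observations therefore localize the path, with $\mathcal Y_l=[-l,l]$. The moment condition holds if $\nu$ has all moments. Theorem 3.1 applies to every regular non-explosive diffusion on $\mathbb R$, including the hyperbolic diffusion studied in [7]. Theorem 3.2 applies, for instance, to stationary diffusions with constant $\sigma$ and a smooth drift satisfying $\sup\alpha'<0$, by the criterion of Bakry and Émery [3].

Next consider the CIR process
$$dX=\theta(\mu-X)\,dt+\sigma\sqrt X\,dW,\qquad \theta>0,\quad 2\theta\mu\ge\sigma^2.$$
The process $\sqrt X$ has a constant diffusion coefficient and a drift with derivative at most $-\theta/2$. So $X$ is hypercontractive by the same criterion.

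Paths near zero do not have small likelihood. We therefore take $E=[0,\infty)$ and allow the simulator to start at zero. Localization then holds, and it remains to check (D1). The explicit Bessel form of the transition density with respect to $m$ is positive and continuous on $[0,\infty)^2$, which gives the upper bound.

For the lower bound, fix an interval $K'$ with compact closure in $(0,\infty)$, and take $K_2$ large. Uniformly over starting points in $K_1$, there is a positive probability of staying in $K_2$ until time $\Delta/3$ and then being in $K'$. Apply the Chapman–Kolmogorov equation over three intervals of length $\Delta/3$. The lower bound follows from the symmetry of the killed density and its positivity on $K'\times K'$. Thus both theorems apply.

### 4.2. Stochastic volatility

Let $Y_i=I(w_i)^{1/2}\xi_i$, where $I(w)=\int_0^\Delta v(w(t))\,dt$ and the $\xi_i$ are independent of $X$. Suppose that $v$ is positive and continuous, and tends to $0$ or $\infty$ at each end of $E$. The observation space is $\mathbb R\setminus\{0\}$. With $\varphi(dy)=dy/\{2\pi|y|(1+\log^2|y|)\}$ we can take
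$$G_i(w)=\{e\,y_i^2/I(w)\}^{1/2}\exp\{-y_i^2/(2I(w))\},$$
and $h(y)$ is a constant times $1+\log^2|y|$. The observations localize the path, with $\mathcal Y_l=\{1/l\le|y|\le l\}$.

By Jensen's inequality, $\log(I/\Delta)$ is at least the time average of $\log v(X_t)$. Hence $h(Y_1)$ has all moments if $v$ is $\nu$-integrable and $\log v$ has all moments under $\nu$. Both theorems thus cover the Heston model without leverage, where $v(x)=x$ and $X$ is the CIR process above on $(0,\infty)$. They also cover the model where $v(x)=e^x$ and $X$ is an Ornstein–Uhlenbeck process.

## 5. Likelihood inference

The sampler supplies independent exact draws for the E-step in [7, Section 4.2], with no burn-in. It also gives direct access to the likelihood. Let $p_B$ be the acceptance probability for a block $B$ in the tree, leaves included. By (2.4) and (2.5),
$$Z=\rho^{-L}\prod_Bp_B\prod_{b=1}^L2(k_b+1)(1+\lambda_b).\tag{5.1}$$
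The likelihood is thus a known number times $3L-1$ factors, each of which is the success probability of an available coin or its reciprocal. No change of measure is involved, so parameters in $\sigma$ need no special treatment.

Tossing the $p_B$-coin until it succeeds means running the sampler for $B$. A run for $[0,L]$ includes at least one run for every block at a given depth. Tossing each of the $3L-1$ coins until its first success therefore has expected cost at most
$$T_*=(2+\log_2L)\,\bar T+4L/\rho.$$
Under Theorem 3.1, $T_*=O(n\log n)$. Under Theorem 3.2, $T_*=O(n^{1+\epsilon}\log n)$ with probability tending to one.

### 5.1. Unbiased estimation of the likelihood

**Theorem 5.1.** *For every model in Section 2.1, all data and every tuning, the simulator yields*

1. *an unbiased estimator of the log-likelihood with variance at most $\pi^2n/2$, at expected cost at most $T_*$;*
2. *a positive unbiased estimator of the likelihood whose variance is at most $e-1$ times its squared mean, at expected cost at most $(3n+2)T_*$.*

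*Proof.* We apply inverse binomial sampling independently to each factor in (5.1); see DeGroot [13] and van Opheusden, Acerbi and Ma [29]. If a $p$-coin first succeeds at toss $N$, then $-\sum_{t<N}1/t$ has mean $\log p$ and variance $\sum_{t\ge1}(1-p)^t/t^2\le\pi^2/6$. This proves the first part.

Now let $N$ be the time of the $r$th success, where $r=3L+2$. The estimator $(r-1)/(N-1)$ has mean $p$, and $(r-1)(r-2)/\{(N-1)(N-2)\}$ has mean $p^2$. The second moment of the former is therefore at most $p^2\{1+1/(r-2)\}$. The estimator $N/r$ has mean $1/p$ and second moment at most $p^{-2}(1+1/r)$. For the product over all factors, the ratio of the second moment to the squared mean is at most $\{1+1/(3L)\}^{3L}\le e$. ∎

The second estimator can be used in the pseudo-marginal algorithm of Andrieu and Roberts [2]. Its variance bound holds at every parameter value.

### 5.2. Exact Bayesian inference for a finite family

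For a finite parameter set, the parameter too can be drawn exactly.

**Theorem 5.2.** *Consider $J\ge2$ models as in Section 2.1, each with its own simulator and tuning, and with positive prior probabilities. Let $T_*$ be the largest of the corresponding bounds. An exact draw from the joint posterior of model and path can be made at expected cost at most $CJ^2(\log J)\,nT_*^2$, where $C$ is an absolute constant. For a fixed family whose members all satisfy the conditions of Theorem 3.1, with the tunings given there, this is $O(n^3\log^2n)$.*

*Proof.* By (5.1), the posterior odds of two models can be written as $A/B$. Each of $A$ and $B$ is a known number in $(0,1]$ times at most $N=3n$ success probabilities, and we can arrange that one of the two known numbers is 1.

From a $p$-coin we obtain a $p^{1/N}$-coin as in Mendo [26]. For $t=1,2,\dots$, toss the coin and report success if it succeeds. Otherwise report failure with probability $1/(Nt)$, and else continue. The binomial series shows that failure has probability $1-p^{1/N}$. The procedure stops no later than the first success. We thus have an $A^{1/N}$-coin and a $B^{1/N}$-coin, each of expected cost at most $2T_*$.

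Consider the product whose known factor is 1, and pad it with ones to $N$ factors. The sum of their reciprocals is at most $N+2T_*\le5T_*$, since $T_*\ge n$. The geometric mean is at least the harmonic mean, so
$$A^{1/N}+B^{1/N}\ge3n/(5T_*).$$

As in the two-coin algorithm of Gonçalves, Łatuszyński and Roberts [18], pick one of the two coins at random and toss it. On success, move a random walk up for $A$ and down for $B$. Started at zero, the walk reaches $N$ before $-N$ with probability $A/(A+B)$, after at most $N^2$ moves on average. This gives an $A/(A+B)$-coin at expected cost at most $60nT_*^2$.

We pass from pairs to all $J$ models by coupling from the past [28]; compare [17]. Define a random map as follows. Choose a model $l$ uniformly, and move each other model $j$ to $l$, independently, with the posterior probability of $l$ within the pair $\{j,l\}$. The resulting chain is reversible with respect to the posterior.

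Any two states merge with probability at least $1/(4J)$, because $l$ is a most probable model with probability at least $1/J$. The composition $\Psi_1\circ\dots\circ\Psi_t$ of independent maps therefore becomes constant after $O(J\log J)$ maps on average. Its value is then an exact posterior draw. Each map uses fewer than $J$ coins. Finally, run the sampler of Section 2 afresh for the chosen model. ∎

## 6. Conclusion

Crossings of unconditioned paths suffice to simulate a one-dimensional diffusion exactly, given a whole series of indirect observations, without knowledge of its coefficients. For observations that localize the path, the expected cost is linear when the data stay in a fixed compact set. It is nearly linear for data from a stationary hypercontractive model with the required moments. Since the output has $n$ pieces, no smaller order of work is possible. In three dimensions, the corresponding guarantee of exactness forces an exponential cost.

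The constants in our bounds grow exponentially with the window lengths, and we have not tried to optimize them. An implementation free of discretization error would need finite representations of crossings, such as those of Mider et al. [27], and exact coins for the weights. We have no cost bound for unbounded data under a spectral gap alone or under a fixed misspecified model. We also leave open what happens in two dimensions.
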